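# Flatness Alone Controls the Domain Discrepancy of Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flatness-aware optimizers improve domain generalization (DG), but the bounds used to explain this contain a source–target discrepancy term on which flatness has no effect. We show that flatness does control this term. Consider a fully connected network trained with squared loss, whose activation has slopes in $[\lambda,1]$. If $\lambda>3-2\sqrt2$, the largest training loss in a parameter ball bounds the product of the spectral norms of the layers after the first. It also bounds the change in error under any distribution shift, in proportion to a transport distance. This holds at every depth and width, for every training set, with no assumption on the weights. The dependence on the radius is optimal. The threshold is exact: at or below it, nearly optimally flat leaky ReLU networks can fail arbitrarily badly under a small one-dimensional shift. Measuring flatness on mini-batches removes the threshold.

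## 1. Introduction

A model trained on source domains is often deployed on a domain it has never seen. Methods that seek flat minima, including SAM [2], GAM [3], SWAD [4] and FAD [1], perform well in this setting. Zhang et al. [1] support FAD with a bound of the form

$$\text{test error}\ \le\ \text{training error}+\text{flatness}+\text{discrepancy}+\text{sampling error}.$$

Only the discrepancy [5] involves the shift. It is a supremum over the whole hypothesis class, so flat and sharp networks pay the same amount for it. The bound therefore does not explain why flatness helps under a shift. Zhang et al. name this as their first open problem, and ask whether assumptions on the data can connect flatness to the discrepancy.

There are reasons to expect a negative answer. Flatness is measured only at the training inputs, and it changes under reparametrization [6]. Networks with the smallest Hessian trace can memorize [7]. A recent analysis finds that flatness gives local but not global robustness [8].

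We give a positive answer that needs no assumption on the training data. Let $F(\theta)$ be the largest training loss within distance $\rho$ of $\theta$. For a network of depth $L$ whose activation has slopes in $[\lambda,1]$, with $\lambda>3-2\sqrt2\approx0.1716$, we prove

$$\prod_{k=2}^L\|W_k\|\ \le\ \Big(\frac{C_\lambda\sqrt L}{\rho}\Big)^{L}F(\theta).$$

A companion inequality includes the first layer. Thus a quantity computed on the training set constrains the network on the entire input space.

Our contributions are the following.

- We bound the weights, and hence the discrepancy, by the flatness-aware objective alone. The bound is optimal up to a factor $C_\lambda^L$.
- We prove that the bound fails for every leaky ReLU slope $\lambda\le3-2\sqrt2$ from depth three on, even under first-order flatness. Slope $0.2$ is above the threshold, while $0.1$ and $0.01$ are below it.
- For every $\lambda>0$, we show that mini-batch flatness gives a dimension-free bound and full-batch flatness gives a dimension-dependent one. We also give a shift bound for bias-free ReLU networks.
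- We deduce that minimizers of the FAD objective are consistent with no limit on width or weights, and that zeroth-order flatness bounds first-order flatness.

## 2. Related Works

### 2.1 Domain generalization and flatness

The bounds of [1, 4] add a domain divergence that does not depend on flatness. Zou et al. [9] link sharpness to out-of-distribution error for one layer of fixed random features. Passing from a Lipschitz constant to a Wasserstein bound is standard [10]. What we add is a derivation of that constant from flatness.

### 2.2 Flatness and input robustness

Ma and Ying [11] and Petzka et al. [12] rewrite a perturbation of a layer's input as a perturbation of its weights. The resulting bounds are local and contain a weight norm. Walter et al. [8] assume a Lipschitz feature extractor. Results without norm assumptions are known for two-layer networks [7, 13, 14] and deep linear networks [15].

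Neyshabur et al. [16] show that bounded spectral norms imply stability under weight perturbations. Our main theorem is a converse, and we know of no earlier converse for deep nonlinear networks. The quantity it controls is a whitened form of the capacity measure of Magen and Shamir [17].

## 3. Method

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. A network of depth $L\ge2$ is

$$h_0=x\in\mathbb R^d,\qquad z_k=W_kh_{k-1}+b_k,\qquad h_k=\sigma(z_k),\qquad f_\theta=z_L.$$

The widths and the output dimension are arbitrary. Unless stated otherwise, all difference quotients of $\sigma$ lie in $[\lambda,1]$ for some $\lambda>0$. The main example is the leaky ReLU $\max(t,\lambda t)$.

Let $\mathcal E_P(\theta)=\mathbb E_P|f_\theta(X)-Y|^2$, and let $\hat{\mathcal E}$ be the same loss on the training set $S$. All distributions have finite second moments. The Euclidean ball in the space of all weights and biases is $B(\theta,\rho)$. Proofs are in Appendix A.

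### 3.1 Flatness and the weights

**Definition 3.1 (flatness [1–3]).** The zeroth-order and first-order flatness are

$$R^{(0)}_\rho(\theta)=\max_{B(\theta,\rho)}\hat{\mathcal E}-\hat{\mathcal E}(\theta),\qquad R^{(1)}_\rho(\theta)=\rho\cdot\operatorname{Lip}\big(\hat{\mathcal E}|_{B(\theta,\rho)}\big).$$

For a differentiable loss, the Lipschitz constant is the maximal gradient norm used in [1]. We always have $\rho^2\le R^{(0)}_\rho\le R^{(1)}_\rho$, where the first inequality comes from moving the output bias.

For $\alpha\in[0,1]$ and $\beta>0$, the FAD objective is $\mathcal L_{\rm all}=\hat{\mathcal E}+\beta(\alpha R^{(0)}_\rho+(1-\alpha)R^{(1)}_\rho)$. Our upper bounds use

$$F(\theta)=\hat{\mathcal E}(\theta)+R^{(0)}_\rho(\theta)\ \le\ \max(1,1/\beta)\,\mathcal L_{\rm all}(\theta),$$

so they cover the SAM, GAM and FAD objectives. Following [2], $F^{(m)}$ is the expectation of $F$ computed on a uniformly random batch of size $m$.

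**Definition 3.2 (style decomposition).** Let $x$ be uniform on the training inputs. A style decomposition is a representation $x=x_c+x_s$ with $x_c$ and $x_s$ independent. Put $\Sigma=\operatorname{Cov}(x_s)$, $d_s=\operatorname{rank}\Sigma$, and

$$\Gamma(\theta)=\|W_1\Sigma^{1/2}\|_F\prod_{k=2}^L\|W_k\|.$$

This is not an assumption, since $x_s=x$ is always allowed. In that case $\Gamma$ bounds the global Lipschitz constant of $f_\theta$ in the Mahalanobis metric of the data. If the same contents appear in $N$ domains with different offsets, we may instead take $x_s$ to be the offset, and then $d_s<N$.

**Theorem 3.1.** Fix $\rho>0$, a training set, a style decomposition and a network $\theta$.

**(a)** Suppose $\lambda>3-2\sqrt2$. Put $c=\lambda(6\lambda-1-\lambda^2)/4>0$ and $C_\star=c^{1-L}(\sqrt L/\rho)^L$. Then

$$\prod_{k=2}^L\|W_k\|\le C_\star F(\theta),\qquad \Gamma(\theta)\le\sqrt{d_s}\,C_\star F(\theta).$$

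**(b)** For every $\lambda>0$, both left-hand sides are at most $m\,\lambda^{2-2L}(\sqrt L/\rho)^LF^{(m)}(\theta)$.

**(c)** For every $\lambda>0$, if $F(\theta)\le F_0$, both left-hand sides are bounded by a constant depending only on $\lambda,L,\rho,F_0$ and the input dimension $d$.

*Remark.* The proof sends a perturbation along the top singular vector of a layer. The activations before and after that layer each tilt the signal by an angle of at most $\arctan\kappa$, where

$$\kappa=\frac{1-\lambda}{2\sqrt\lambda}.$$

The two tilts total less than a right angle exactly when $\lambda>3-2\sqrt2$. One linear functional then detects the signal on all training examples at once.

### 3.2 Flatness penalty and the discrepancy

**Definition 3.3 (shift size).** A coupling of $(X,Y)\sim P$ and $(X',Y')\sim Q$ has size at most $\tau$ if

$$\mathbb E(X-X')(X-X')^\top\preceq\tau^2\Sigma.$$

Let $\Delta_\Sigma(P,Q)$ be the infimum of such $\tau$. The coupling is *label-preserving* if $Y=Y'$.

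In whitened coordinates, $\Delta_\Sigma$ is the one-dimensional subspace robust Wasserstein distance of Paty and Cuturi [18]. It is at most the 2-Wasserstein distance, and it can be small when the supports are disjoint.

**Corollary 3.2.** For every coupling of size at most $\tau$,

$$\Big|\sqrt{\mathcal E_Q(\theta)}-\sqrt{\mathcal E_P(\theta)}\Big|\le\tau\,\Gamma(\theta)+\big(\mathbb E|Y-Y'|^2\big)^{1/2}.$$

Let $\mathcal L_P(\theta_1,\theta_2)=\mathbb E_P|f_{\theta_1}-f_{\theta_2}|$. Let $\Theta_0$ contain all depth-$L$ networks, of any widths, with $F\le F_0$. If $\lambda>3-2\sqrt2$ and $\Delta_\Sigma(P,Q)<\infty$, then

$$\sup_{\theta_1,\theta_2\in\Theta_0}\big|\mathcal L_P(\theta_1,\theta_2)-\mathcal L_Q(\theta_1,\theta_2)\big|\le2\sqrt{d_s}\,C_\star F_0\,\Delta_\Sigma(P,Q).$$

*Remark.* The left side is the discrepancy term of [1], taken with the Euclidean loss over a sublevel set of the objective. Its bound is linear in the objective, so it can be reduced without target data. Here $P$ may be the source population, although flatness is measured only on $S$.

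**Corollary 3.3 (consistency).** Let $\sigma$ be the leaky ReLU with $3-2\sqrt2<\lambda<1$, and fix $L,\alpha,\beta$. Draw $n$ independent examples from a distribution $P$ with bounded support and nonsingular input covariance. Put $\rho_n=1/\log n$. Suppose $\theta_n$ minimizes $\mathcal L_{\rm all}$ up to $1/n$ over all widths and weights. Then $\mathcal E_P(\theta_n)$ converges in probability to the Bayes risk.

**Corollary 3.4 (zeroth order bounds first order).** If $\lambda>3-2\sqrt2$, $\rho\le1$ and $r=\rho/\sqrt L$, then

$$R^{(1)}_r(\theta)\le2\sqrt L\,\Big(\frac2{cr}\Big)^{L-1}\big(\hat{\mathcal E}(\theta)+R^{(0)}_\rho(\theta)\big)^{3/2}.$$

### 3.3 ReLU networks

No part of Theorem 3.1 holds for ReLU networks with biases. On the data $x=\pm1$, $y=0$, the network $N\max(x-4,0)$ has $F=F^{(m)}=\rho^2$ for every $N$ and every $\rho\le1$. Without biases, a condition on the geometry of the data restores a shift bound.

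**Proposition 3.5.** Consider a ReLU network with no bias parameters. Suppose $|X|\ge1$ and $|Y|\ge1$ almost surely under $P$. Suppose that for some $\Sigma\succeq0$ and $\nu,\eta>0$,

$$P\big(\langle w,X\rangle\ge\nu|\Sigma^{1/2}w|\big)\ge2\eta\quad\text{for all }w.$$

Put $G=\mathbb E_P\max_{\theta'\in B(\theta,\rho)}|f_{\theta'}(X)-Y|^2$. If $Q$ has a label-preserving coupling with $P$ of size at most $\tau$ relative to this $\Sigma$, then

$$\mathbb E_Q\min\{1,|f_\theta(X')-Y'|^2\}\le\frac G\eta\Big(1+\frac{\tau^2}{\nu^2\rho^{2L}}\Big).$$

*Remark.* The bound contains no width, dimension or weight norm. The uniform distribution on $\{\pm1\}^d$ satisfies the condition with $\Sigma=I$, $\nu=1/2$ and $\eta=3/64$, by the Paley–Zygmund inequality. Unlike Corollary 3.2, this result measures flatness on $P$ itself.

## 4. Lower Bounds

Here $\sigma$ is the leaky ReLU. Both results control $R^{(1)}_\rho$, so they apply to every mixture of the two flatness measures.

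### 4.1 The threshold

**Theorem 4.1.** There is an absolute constant $C$ with the following property. Let $0<\lambda\le3-2\sqrt2$, $L\ge3$, $0<\rho\le1$ and $\tau,N>0$. There are a training set with $d_s=1$, a network $\theta$, and a label-preserving shift $Q$ of the training distribution of size at most $\tau$, such that

$$\hat{\mathcal E}(\theta)+R^{(1)}_\rho(\theta)\le C^L\rho^2,\qquad\prod_{k=2}^L\|W_k\|\ge N,\qquad\mathcal E_Q(\theta)\ge N.$$

*Remark.* These networks are within a factor $C^L$ of the flattest possible. Hence both inequalities of Theorem 3.1(a) fail with any constant, and the dependence on $d$ in part (c) is necessary. By part (b), mini-batch flatness excludes these networks.

### 4.2 The radius, depth and dimension

**Proposition 4.2.** For $0<\lambda<1$ there is $C=C(\lambda)$ with the following property. Let $L,d\ge2$ and $0<\rho\le1$. There are a training set with $d_s=d$ and a network with $\hat{\mathcal E}=0$ and $R^{(1)}_\rho\le C^L\rho^2$. For every $\tau>0$, some translation $Q$ of the training inputs, of size at most $\tau$, satisfies

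$$\sqrt{\mathcal E_Q(\theta)}\ge C^{-L}\sqrt d\,(\sqrt L/\rho)^L\,R^{(1)}_\rho(\theta)\,\tau.$$

*Remark.* This matches Theorem 3.1(a) and Corollary 3.2 up to $C^L$. It also shows that the finite radius is essential. The ratio of flatness to $\rho^2$ serves in [1] as a proxy for the top Hessian eigenvalue. Here that ratio stays bounded as $\rho\to0$, while for $L\ge3$ the target error diverges.

## 5. Discussions

Above the slope $3-2\sqrt2$, flatness on the training set bounds the sensitivity of a deep network everywhere, and therefore bounds the discrepancy. At or below that slope, a bound needs either mini-batches or a dependence on the input dimension.

The results have three limitations. First, they concern fully connected networks with squared loss. Convolutions, normalization and cross-entropy are not covered. Second, they use the exact maximum over the ball, which practical optimizers only approximate. Third, the constants are exponential in depth. Proposition 4.2 shows that this is unavoidable in the worst case, so numerically useful bounds for very deep networks need more information than flatness.

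## Appendix A. Omitted proofs

Write $\bar h=(h,1)$, and regard each layer as one matrix acting on $\bar h$. For a vector-valued function $g$ on $S$, put

$$\|g\|_S=(\mathbb E_S|g|^2)^{1/2},\qquad\|g\|_{\rm w}=\max_{|u|=1}\|\langle u,g\rangle\|_S.$$

Summing over rows gives $\|Eg\|_S\le\|E\|_F\|g\|_{\rm w}$ for every matrix $E$.

For any $z,z'$ we have $\sigma(z)-\sigma(z')=D(z-z')$, where $D$ is diagonal with entries in $[\lambda,1]$. We call such a $D$ a *slope matrix*. The *$r$-box* consists of the parameters obtained by perturbing each layer of $\theta$ by Frobenius norm at most $r$.

### A.1 Proof of Theorem 3.1

We first need a lemma.

**Lemma A.1.** Let $u,v$ be unit top singular vectors of $W$, with $Wv=\|W\|u$. Let $D,D'$ be slope matrices. Then $\langle u,WDv\rangle\ge\lambda\|W\|$. If $\lambda>3-2\sqrt2$, then also $\langle u,D'WDv\rangle\ge c\|W\|$.

*Proof.* Write $Dv=av+p$ and $D'u=a'u+p'$, with $p\perp v$ and $p'\perp u$. Then $a,a'\ge\lambda$. Since $W^\top u=\|W\|v$, the first claim follows.

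Next, $(I-D)(D-\lambda I)\succeq0$ gives a form of Kantorovich's inequality:

$$a^2+|p|^2=|Dv|^2\le(1+\lambda)a-\lambda\le\frac{(1+\lambda)^2}{4\lambda}a^2=(1+\kappa^2)a^2.$$

Thus $|p|\le\kappa a$, and likewise $|p'|\le\kappa a'$. Hence

$$\langle D'u,WDv\rangle=aa'\|W\|+\langle p',Wp\rangle\ge aa'(1-\kappa^2)\|W\|.$$

Finally, $\kappa<1$ and $c=\lambda^2(1-\kappa^2)$. ∎

**Part (a).** Put $r=\rho/\sqrt L$, so that the $r$-box lies in $B(\theta,\rho)$. For $0\le k<L$, let $A_k\ge1$ be the maximum of $\|\bar h_k\|_{\rm w}$ over the box. Put $A_L=\sqrt{F(\theta)}$. Any two networks in the box differ by at most $2A_L$ in $\|\cdot\|_S$.

*Step 1: activations.* Choose perturbations of layers $1,\dots,k$ and a unit vector $w$ attaining $A_k$. Perturb layer $k+1$ by $\pm re_1w^\top$. The two values of the first coordinate of $z_{k+1}$ differ by $2r\langle w,\bar h_k\rangle$. Therefore

$$rA_{L-1}\le A_L,\qquad\lambda rA_k\le A_{k+1}\quad(0\le k\le L-2).\tag{1}$$

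*Step 2: weights.* Let $1\le k<L$. Choose perturbations of layers $1,\dots,k-1$ and a unit vector $w$ attaining $A_{k-1}$. Put $t(x)=\langle w,\bar h_{k-1}(x)\rangle$.

Let $u,v$ be top singular vectors of $W_{k+1}$. Perturb layer $k$ by $\pm rvw^\top$ and leave later layers unchanged. With slope matrices depending on $x$,

$$z^+_{k+1}-z^-_{k+1}=2rt\,W_{k+1}Dv,\qquad h^+_{k+1}-h^-_{k+1}=2rt\,D'W_{k+1}Dv.$$

Use the first identity when $k=L-1$ and the second otherwise. Pair with $u$, apply Lemma A.1 at each $x$, and take $\|\cdot\|_S$. This gives

$$\lambda r\|W_L\|A_{L-2}\le A_L,\qquad cr\|W_{k+1}\|A_{k-1}\le A_{k+1}\quad(1\le k\le L-2).\tag{2}$$

The product of these inequalities telescopes. Together with (1), it yields

$$A_0A_1\prod_{k=2}^L\|W_k\|\le\frac{A_{L-1}A_L}{\lambda c^{L-2}r^{L-1}}\le\frac{F(\theta)}{\lambda c^{L-2}r^L}.\tag{3}$$

*Step 3: the first layer.* Write $x_s-\mathbb Ex_s=T\xi$, where $TT^\top=\Sigma$ and $\xi\in\mathbb R^{d_s}$ is centered with identity covariance.

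For a real random variable $Z$ with an independent copy $Z'$,

$$\operatorname{Cov}(\sigma(Z),Z)=\tfrac12\mathbb E(\sigma(Z)-\sigma(Z'))(Z-Z')\ge\lambda\operatorname{Var}Z.$$

Apply this to each first-layer neuron conditionally on $x_c$, then sum and average. We get

$$\lambda\|W_1T\|_F^2\le\langle\mathbb E[h_1\xi^\top],W_1T\rangle_F.$$

By Cauchy–Schwarz, each column of $\mathbb E[h_1\xi^\top]$ has norm at most $A_1$. Therefore

$$\|W_1\Sigma^{1/2}\|_F\le\sqrt{d_s}\,A_1/\lambda.\tag{4}$$

Since $A_0,A_1\ge1$ and $c\le\lambda^2$, inequalities (3) and (4) prove (a).

**Part (b).** For each training example, let $a_k$ be the quantity $A_k$ computed on that example alone. On one example, $\|\cdot\|_{\rm w}$ is the Euclidean norm. Moreover,

$$|D'WDv|\ge\lambda|WDv|\ge\lambda^2\|W\|$$

for every $\lambda>0$. Hence the $a_k$ satisfy (1) and (2) with $\lambda^2$ in place of $c$. So do their norms $\|a_k\|_S$, and $\|a_L\|_S^2=F^{(1)}$. Telescoping gives

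$$\|a_1\|_S\prod_{k=2}^L\|W_k\|\le\lambda^{3-2L}r^{-L}F^{(1)}.$$

We have $\|a_1\|_S\ge1$. Using an independent copy $x'$ and $\operatorname{Cov}(x)\succeq\Sigma$, we also have

$$\|a_1\|_S^2\ge\tfrac12\mathbb E|h_1(x)-h_1(x')|^2\ge\lambda^2\|W_1\Sigma^{1/2}\|_F^2.$$

The loss of a batch is at least $1/m$ times the loss of its first example. Thus $F^{(1)}\le mF^{(m)}$, which proves (b).

**Part (c).** It suffices to take $x_s=x$. Inequalities (1), (4) and the first half of (2) hold for every $\lambda>0$. They bound all the $A_k$, as well as $\|W_1T\|_F$ and $\|W_L\|$, in terms of the stated parameters.

We bound $\|W_{k+1}\|$ by induction on $k=1,\dots,L-2$. The bounds on earlier layers show that $z_k$ is $\ell$-Lipschitz in $\xi$, for some $\ell\ge1$ depending only on those parameters. Put $\delta=\lambda^2r/(2\ell)$.

At least half of $S$ satisfies $|\xi|^2\le2d$. Partition this ball into at most $N(d,\delta)$ cells of diameter at most $\delta$. Some cell has mass at least $1/(2N)$. Fix a training input $x_0$ in it.

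Perturb $b_k$ by $\pm rv$, where $v$ is the top right singular vector of $W=W_{k+1}\ne0$. Put $q=W(h_k^+-h_k^-)$. Lemma A.1 gives $|q(x_0)|\ge2\lambda r\|W\|$. On the cell,

$$|q(x)-q(x_0)|\le2\ell\delta\|W\|=\lambda^2r\|W\|.$$

With $u_0=q(x_0)/|q(x_0)|$, it follows that on the cell

$$\langle u_0,h^+_{k+1}-h^-_{k+1}\rangle=\langle u_0,D'q(x)\rangle\ge\lambda|q(x_0)|-\lambda^2r\|W\|\ge\lambda^2r\|W\|.$$

Hence $\lambda^2r\|W\|\le2\sqrt{2N}A_{k+1}$, which completes the induction. ∎

### A.2 Proofs of Corollaries 3.2–3.4

*Corollary 3.2.* Since $\sigma$ is 1-Lipschitz,

$$\mathbb E|f_\theta(X)-f_\theta(X')|^2\le\prod_{k\ge2}\|W_k\|^2\;\mathbb E|W_1(X-X')|^2\le\tau^2\Gamma(\theta)^2.$$

The first claim is the triangle inequality in $L^2$. The triangle inequality in $L^1$ gives $|\mathcal L_P-\mathcal L_Q|\le\tau(\Gamma(\theta_1)+\Gamma(\theta_2))$. Now apply Theorem 3.1(a). ∎

*Corollary 3.3.* Two-layer leaky ReLU networks are dense in the continuous functions on a compact set [19]. The identity $t=(\sigma(t)-\sigma(-t))/(1+\lambda)$ extends this to depth $L$. So for each $\varepsilon>0$, some fixed network has risk within $\varepsilon$ of the Bayes risk $\mathcal E^*$. Its flatness is $O(\rho_n)$ because the data are bounded.

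The law of large numbers now gives $\limsup\mathcal L_{\rm all}(\theta_n)\le\mathcal E^*$ almost surely. In particular, $F(\theta_n)$ stays bounded. The empirical covariance converges to a nonsingular matrix, so Theorem 3.1(a) gives $\operatorname{Lip}(f_{\theta_n})=O(\log^Ln)$.

Let $P_n$ be the empirical distribution. By an optimal coupling,

$$\sqrt{\mathcal E_P(\theta_n)}\le\sqrt{\hat{\mathcal E}(\theta_n)}+(1+\operatorname{Lip}f_{\theta_n})\,\mathcal W_2(P_n,P).$$

For bounded support, $\mathbb E\,\mathcal W_2^2(P_n,P)=O(n^{-a})$ for some $a>0$ [20, Theorem 1]. The last term therefore tends to zero in probability. ∎

*Corollary 3.4.* Inequalities (1) and (2) give $\|W_j\|+r\le2A_j/(crA_{j-2})$ for $j\ge2$. Within the $r$-box, a change of norm $\varepsilon$ in layer $k$ thus moves $f$ in $\|\cdot\|_S$ by at most

$$\varepsilon A_{k-1}\prod_{j>k}(\|W_j\|+r)\le\varepsilon\Big(\frac2{cr}\Big)^{L-k}\frac{A_{L-1}A_L}{A_k}\le\varepsilon\Big(\frac2{cr}\Big)^{L-1}\frac Fr.$$

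The last step uses $A_k\ge1$ for $k<L$, and $A_L\ge r$.

Changing the layers one at a time costs a further factor $\sqrt L$. Passing from $f$ to $\hat{\mathcal E}$ costs a factor $2\sqrt F$. Since $B(\theta,r)$ lies in the box, the claim follows. ∎

### A.3 Proof of Proposition 3.5

We may assume $G\le\eta$, since otherwise the bound exceeds one. Put $e=\max_{\theta'\in B(\theta,\rho)}|f_{\theta'}(X)-Y|$. By Markov's inequality, $P(e\ge1)\le\eta$.

Suppose $e<1$. No network in the ball outputs zero at $X$, so every $h_k$ is nonzero. For $2\le k<L$, adding $-h_kh_{k-1}^\top/|h_{k-1}|^2$ to $W_k$ makes $h_k$ zero, and hence makes the output zero. This perturbation must lie outside the ball, so $|h_k|>\rho|h_{k-1}|$. Perturbing the last layer gives $\rho|h_{L-1}|\le e$. Thus $|h_1|\le e\rho^{1-L}$.

For each row $w$ of $W_1$, the event $\{e<1,\ \langle w,X\rangle\ge\nu|\Sigma^{1/2}w|\}$ has probability at least $\eta$. Summing over rows gives

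$$\eta\nu^2\|W_1\Sigma^{1/2}\|_F^2\le\mathbb E[\mathbf 1_{e<1}|h_1|^2]\le G\rho^{2-2L}.$$

As in [11], replacing $X$ by $X'$ has the same effect as adding $W_1(X'-X)X^\top/|X|^2$ to $W_1$. If $|W_1(X'-X)|\le\rho$, the error at $X'$ is therefore at most $e$. By Markov's inequality, the expected clipped loss is at most $G+\tau^2\|W_1\Sigma^{1/2}\|_F^2/\rho^2$. Combine this with the previous display and $\eta\le1$. ∎

### A.4 Proof of Theorem 4.1

We build a layer of large norm whose effect is cancelled by the slopes on its two sides. We first take $L=3$. We choose an integer $K\ge\max(2,\rho^{-2})$, then a large scale $M$, and then a large integer $n$.

**The hidden layers.** Let $\mu$ be the product measure on $\{\pm1\}^n$ with $\mu(\omega_i=1)=p=\lambda/(1+\lambda)$. Both hidden layers are $H=L^2(\mu)$, with norm $|\cdot|$. The isometry $g\mapsto(\sqrt{\mu(\omega)}\,g(\omega))_\omega$ onto $\mathbb R^{2^n}$ commutes with $\sigma$, so this describes an ordinary network.

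Put $\chi_i=\sigma(\omega_i)/\sqrt\lambda$. It has mean zero and variance one. Checking the two values of $\omega_i$ gives

$$\omega_i=\frac{2\sqrt\lambda\,\chi_i-(1-\lambda)}{1+\lambda},\qquad D_i:=\sigma'(\omega_i)=\frac{2\lambda}{1+\lambda}(1+\kappa\chi_i).$$

We regard $D_i$ as a multiplication operator.

The products $\chi_I=\prod_{i\in I}\chi_i$ form an orthonormal basis of $H$. Define a self-adjoint operator $W$ by

$$W\chi_I=w_{|I|}\chi_I,\qquad w_k=-(-\kappa^{-2})^k\max(K-k,0).$$

The hypothesis $\lambda\le3-2\sqrt2$ means $\kappa\ge1$. Hence

$$\|W\|=K,\qquad W\mathbf 1=-K\mathbf 1,\qquad w_1>0,\qquad|w_k+\kappa^2w_{k+1}|\le1.\tag{5}$$

In the next two lemmas, $\|\cdot\|_{\rm w}$ and $\|\cdot\|_S$ average over a uniform index $i\in[n]$.

**Lemma A.2.** For every $v\in H$ and every set $E\subseteq\{\pm1\}^n$,

$$\|D_iWD_iv\|_{\rm w}\le\big(1+2K^{3/2}n^{-1/2}\big)|v|,\qquad\|\mathbf 1_EW\|=\|W\mathbf 1_E\|\le C_K\,\mu(E)^{1/4},$$

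where $C_K$ depends only on $K$ and $\lambda$.

*Proof.* Let $u,v$ be unit vectors. Multiplication by $D_i$ lowers degree by at most one, and $W$ vanishes on degrees at least $K$. We may therefore delete the components of $u$ and $v$ of degree above $K$ without changing $\langle D_iu,WD_iv\rangle$.

Obtain $u^i,v^i$ by also deleting the terms $\chi_I$ with $i\in I$. Then $\sum_i|u-u^i|^2\le K$, and likewise for $v$. Replacing $u,v$ by $u^i,v^i$ thus changes the inner product by at most $2K^{3/2}n^{-1/2}$ in root mean square over $i$.

Define $W^+\chi_I=w_{|I|+1}\chi_I$, so that $W(\chi_iv^i)=\chi_iW^+v^i$. Integrating over $\omega_i$ gives

$$\langle D_iu^i,WD_iv^i\rangle=\Big(\frac{2\lambda}{1+\lambda}\Big)^2\langle u^i,(W+\kappa^2W^+)v^i\rangle.$$

By (5), this has absolute value at most one. The first claim follows.

For the second claim we use hypercontractivity [21, Theorem 10.21]: a function $g$ of degree at most $K$ satisfies $\|g\|_{L^4(\mu)}\le(\sqrt3\,p^{-1/4})^K|g|$. Apply this to $g=Wv$, and use $|\mathbf 1_Eg|\le\mu(E)^{1/4}\|g\|_{L^4(\mu)}$. The two operator norms agree by taking adjoints. ∎

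**The network.** The training inputs are $(e_i,t)\in\mathbb R^{n+1}$, for $i\in[n]$ and $t=\pm1$. All labels are zero. The style is $x_s=(0,t)$, so $\Sigma=e_{n+1}e_{n+1}^\top$ and $d_s=1$.

Put $M'=w_1M(1+\lambda)/2$ and define

$$W_1e_i=M\omega_i,\quad W_1e_{n+1}=K^{-1/2}\mathbf 1,\quad W_2=W,\quad b_2=-\tfrac{1-\lambda}{1+\lambda}M'\mathbf 1,\quad W_3=\langle\mathbf 1,\cdot\rangle.$$

The other biases are zero. At the reference input $(e_i,0)$,

$$z_1=M\omega_i,\qquad h_1=h_i^\circ:=M\sqrt\lambda\,\chi_i,\qquad z_2=M'\omega_i,\qquad h_2=M'\sqrt\lambda\,\chi_i,\qquad f=0.$$

Fix a perturbation $\Delta$ of the second layer with $\|\Delta\|_F\le1$. For $v\in H$, put

$$G_i(v)=\sigma(Wh+b_2+\Delta\bar h),\qquad\text{where }h=\sigma(M\omega_i+v).$$

**Lemma A.3.** For $M$ large, and then $n$ large, the following holds for all such $\Delta$. If $|v_i|,|\tilde v_i|\le3$ and $v_i-\tilde v_i=a+a_i$, where $a$ does not depend on $i$, then

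$$\|G_i(v_i)-G_i(\tilde v_i)\|_{\rm w}\le3|a|+(K+1)\|a_i\|_S.$$

*Proof.* The difference equals $\tilde D_i'(W+\Delta_0)\tilde D_i(a+a_i)$. Here $\Delta_0$ is the weight part of $\Delta$, and $\tilde D_i,\tilde D_i'$ are slope matrices. At coordinates where the two arguments of $\sigma$ coincide, we take the slope from $D_i$.

The term with $a_i$ contributes at most $(K+1)\|a_i\|_S$. The term with $\Delta_0$ and $a$ contributes at most $|a|$. It remains to show that $\|\tilde D_i'W\tilde D_ia\|_{\rm w}\le2|a|$.

We have $\tilde D_i=D_i$ at every $\omega$ where $|v_i(\omega)|,|\tilde v_i(\omega)|<M$. By Chebyshev's inequality, they differ on a set $E_i$ of measure at most $18/M^2$.

The $\chi_i$ are orthonormal, so $\sum_i|\Delta_0h_i^\circ|^2\le M^2$. Call $i$ *good* if $|\Delta_0h_i^\circ|\le1$. At most $M^2$ indices are not good.

For good $i$, both second-layer preactivations lie within $3K+5$ of $M'\omega_i$. So $\tilde D_i'$ differs from $D_i$ on a set $E_i'$ of measure at most $2(3K+5)^2/M'^2$. By Lemma A.2, we can choose $M$, independently of $n$, so that for good $i$

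$$\|\tilde D_i'W\tilde D_i-D_iWD_i\|\le\|\mathbf 1_{E_i'}W\|+\|W\mathbf 1_{E_i}\|\le\tfrac12.$$

For the remaining indices this norm is at most $2K$. Using Lemma A.2 again,

$$\|\tilde D_i'W\tilde D_ia\|_{\rm w}\le\Big(\frac32+\frac{2K^{3/2}+2KM}{\sqrt n}\Big)|a|\le2|a|$$

for large $n$. ∎

**Flatness.** Enlarge $n$ so that $\sqrt n\ge\max(M,M',K+1)$. We prove the following estimates for fixed $t$. They then also hold on all of $S$.

Consider any parameter in the $1$-box, with first-layer perturbation $\Delta_1$. Its first preactivation is $M\omega_i+v_i$, where

$$v_i=\big[tK^{-1/2}\mathbf 1+\Delta_1(0,t,1)\big]+\Delta_1(e_i,0,0).$$

Here $|v_i|\le1+\sqrt3$. The bracket does not depend on $i$ and has norm at most $1+\sqrt2$. The last term has $\|\cdot\|_S$ at most $n^{-1/2}$. Since $\|\chi_i\|_{\rm w}=n^{-1/2}$, we obtain $\|\bar h_1\|_{\rm w}\le5$.

Lemma A.3 gives $\|G_i(v_i)-G_i(0)\|_{\rm w}\le9$. Also, $\|G_i(0)-M'\sqrt\lambda\chi_i\|_S\le2$. Hence $\|\bar h_2\|_{\rm w}\le13$.

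Now change one layer by Frobenius norm $\varepsilon$, staying in the box. The output weights have norm at most $2$. In $\|\cdot\|_S$, the output therefore changes by at most:

- $13\varepsilon$ for the third layer;
- $10\varepsilon$ for the second layer;
- $2(3\sqrt2+1)\varepsilon$ for the first layer, by Lemma A.3.

Thus $\theta'\mapsto f_{\theta'}$ is $23$-Lipschitz on the box. At $\theta$ itself, Lemma A.3 with $\Delta=0$ and $a=tK^{-1/2}\mathbf 1$ gives $\|f_\theta\|_S\le3K^{-1/2}\le3\rho$. So $\|f_{\theta'}\|_S\le26\rho$ on $B(\theta,\rho)$, and

$$\hat{\mathcal E}(\theta)+R^{(1)}_\rho(\theta)\le(9+2\cdot26\cdot23)\rho^2.$$

For $L>3$, append scalar layers with weight one and bias zero. They do not increase $\|f_\theta\|_S$. On the box, each multiplies our bounds on the output norm and its Lipschitz constant by an absolute constant. This gives the bound $C^L\rho^2$.

**Failure under shift.** The product of the spectral norms is $K$. For large $t$, every coordinate of $z_1$ is positive. By (5), $z_2=-\sqrt K\,t\mathbf 1+O(1)$, and so

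$$f_\theta(e_i,t)=-\lambda^{L-2}\sqrt K\,t+O(1)\qquad(t\to\infty).$$

Define $Q$ by adding $T$ to the style coordinate with probability $\tau^2/T^2$, keeping the label. This coupling has size $\tau$. For large $T$, we get $\mathcal E_Q(\theta)\ge\lambda^{2L-4}K\tau^2/4$. Taking $K$ large at the outset proves the theorem. ∎

### A.5 Proof of Proposition 4.2

Put $r=\rho/\sqrt L$ and $U=r^{2-L}\ge1$. Let the training distribution be that of $x=(g\xi,g)$, where $g\in\{0,1\}$ and $\xi\in\{\pm1\}^{d-1}$ are uniform and independent. All labels are zero. With $x_s=x$, we have $\Sigma=\operatorname{diag}(\frac12,\dots,\frac12,\frac14)$ and $\|\bar x\|_{\rm w}\le2$.

Put $c_\pm=(\lambda^{-1}\pm1)/2$. The first layer has the $2(d-1)$ preactivations $U(\pm c_+x_j-c_-x_d)$, for $j<d$. On the data, $h_1=Ug(\xi,-\xi)$, so $\|h_1\|_{\rm w}\le U$.

Let $W_2=U\mathbf 1^\top/\sqrt{2(d-1)}$. Let all later layers be scalars with weight $r$, and let all biases be zero. Then $z_k=0$ on the data for $k\ge2$, so $\hat{\mathcal E}=0$.

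**Flatness.** Write $\lesssim$ for an inequality up to a factor $C^L$. Join two points of $B(\theta,\rho)$ by changing one layer at a time. At each intermediate point, the layer perturbations $\rho_k$ satisfy $\rho_k\le\rho$ and $\sum_k\rho_k^2\le2\rho^2$. Hence $\sum_k\rho_k\le2Lr$. For any set $I$ of layers,

$$\prod_{k\in I}(r+\rho_k)\le e^{2L}r^{|I|}.$$

At these points, $h_1$ has moved by at most $2\rho$ in $\|\cdot\|_S$. Thus $\|\bar h_1\|_{\rm w}\le4U$ and $\|z_2\|_S\le6U\rho$. Propagating through the scalar layers gives $\|z_k\|_S\lesssim Ur^{k-1}+1$ for $k\ge2$.

A change of norm $\varepsilon$ in layer 1 or 2 therefore moves the output by $\lesssim\varepsilon Ur^{L-2}=\varepsilon$. In a layer $k\ge3$, it moves the output by $\lesssim\varepsilon(Ur^{k-2}+1)r^{L-k}\lesssim\varepsilon$. So $\theta'\mapsto f_{\theta'}$ has Lipschitz constant $\lesssim1$ on the ball, and $R^{(1)}_\rho\lesssim\rho^2\lesssim r^2$.

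**Error under shift.** Translate $x_d$ by $\tau/2$. This shift has size $\tau$, and it lowers every first-layer preactivation by $Uc_-\tau/2$. All later weights are positive and all slopes are at least $\lambda$. At every shifted input,

$$|f_\theta|\ge\lambda^{L-1}\sqrt{2(d-1)}\;U^2r^{L-2}\,c_-\tau/2\ \gtrsim\ \sqrt d\,r^{2-L}\tau\ \gtrsim\ \sqrt d\,r^{-L}R^{(1)}_\rho(\theta)\,\tau.\qquad∎$$
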